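# The admissible noise level for gradient-free methods in nonsmooth stochastic convex optimization on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonsmooth stochastic convex optimization on the unit simplex in $\mathbb R^n$, with subgradients of size $M$ in the maximum norm. The oracle returns two values of one realization, each with additional noise of level $\delta$. We determine, up to a logarithmic factor, the largest $\delta$ for which accuracy $\varepsilon$ still costs $O(nM^2/\varepsilon^2)$ calls. This level is $\max\{\varepsilon/\sqrt n,\ M/n\}$. The second term is attained by a method that learns how to smooth the function. A lower bound shows that no method tolerates more noise.

**Keywords:** mirror descent, gradient-free methods, inexact oracle, stochastic optimization, lower bounds.

## 1. Introduction

Think of an agent who, as in the behavioural model that motivates [1], divides a unit resource among $n\ge2$ uses. A division is a point of

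$$S=\Big\{x\ge0:\ \sum_{i=1}^n x_i=1\Big\}.$$

Under random circumstances $\eta$ it causes a convex loss $f(x;\eta)$, whose subgradients have size $M$ in the maximum norm. To reduce the mean loss, the agent repeats three actions:

- try two divisions under the same circumstances;
- read both losses on an instrument with error up to $\delta$;
- use the readings to plan the next trial.

With a perfect instrument, about $nM^2/\varepsilon^2$ trials give accuracy $\varepsilon$. How good must the instrument be to preserve this number? Must its error decrease in proportion to $\varepsilon$?

Gasnikov, Lagunovskaya, Usmanova and Fedorenko raised the question of the admissible noise level in [1]. Their theorem for nonsmooth problems (Theorem 2 there) gives $O(n^2M^2\ln n/\varepsilon^2)$ calls for $\delta\le\varepsilon/4$, and they conjectured that this is optimal at that level. Following work on the noiseless case [2, 3], Akhavan, Chzhen, Pontil and Tsybakov [4, Theorem 2] obtained

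$$O\Big(\frac{nM^2\ln n}{\varepsilon^2}\Big(1+\frac{n\delta^2}{\varepsilon^2}\Big)\Big).$$

This is the best previous bound we know for small noise. It tolerates $\delta\lesssim\varepsilon/\sqrt n$ (see also [5]). The lower bound of [2] is $nM^2/\varepsilon^2$ up to a logarithmic factor and does not involve $\delta$.

Let $N(\varepsilon,\delta)$ be the optimal number of calls, and put $\Lambda=\ln(2nM/\varepsilon)$. For $\delta\le M$ we prove

$$N(\varepsilon,\delta)\le C\,\frac{nM^2}{\varepsilon^2}\Big(1+\min\Big\{\frac{n\delta^2}{\varepsilon^2},\ \frac{n^2\delta^2}{M^2}\Lambda^6\Big\}\Big),\tag{1}$$

$$N(\varepsilon,\delta)\ge c\,\frac{nM^2}{\varepsilon^2}\Big(1+\min\Big\{\frac{n\delta^2}{\varepsilon^2},\ \frac{n\delta}{M}\Big\}\Big).\tag{2}$$

The first bound holds for $\varepsilon\le M$, and the second for $\varepsilon\le cM$ and $n\ge n_0$. Throughout, $C,c,n_0$ are positive absolute constants. Thus noise begins to matter at $\max\{\varepsilon/\sqrt n,M/n\}$, up to a factor $\Lambda^3$ in the second term.

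In particular, the conjecture of [1] fails. For $\delta=\varepsilon/4$ and $\varepsilon\le M/(n\Lambda^3)$ the complexity is $\Theta(nM^2/\varepsilon^2)$. This is $n\ln n$ times smaller than the bounds of both [1] and [4].

The closest techniques come from one-point feedback. Second-order methods [6, 7] learn a Gaussian smoothing from a quadratic model of the function. They use Euclidean geometry, in which our Lipschitz constant can be $\sqrt nM$. Obozov, Dvinskikh and Gasnikov [8] first learn a Gaussian at a coarse accuracy and then reuse it. They obtain $\min\{\widetilde O(n^{2.71}G^2/\varepsilon^2),\,O(n^2G^4/\varepsilon^4)\}$ on any convex body. Here $G$ measures the whole answer of the oracle, so these bounds do not improve as $\delta\to0$. We borrow the quadratic model and the two-stage scheme. Our main new ingredient is an estimate of the model whose errors at nearby points nearly cancel.

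Rajaraman and Han [9] hide the useful part of a function near an unknown subspace. Their one-point lower bound, extended to all bodies in [8], is $n^{5/2}G^2/\varepsilon^2$ at high accuracy. Even with $G$ replaced by $\delta$, it would exclude only $\delta\gg Mn^{-3/4}$. To reach $M/n$ we use their idea and let the randomness of the realization conceal the subspace.

Section 2 describes a variant of mirror descent. Section 3 introduces the oracle and proves (1) with the first term of the minimum. Section 4 proves it with the second term. Section 5 proves (2).

## 2. Mirror descent for stochastic problems with two kinds of gradient error

Consider the problem

$$f(x)=E_\eta[f(x;\eta)]\to\min_{x\in S},$$

with optimal value $f_*$. We use the **conditions** of [1, Theorem 2], stated on the whole space:

1. $f(\cdot\,;\eta)$ is convex on $\mathbb R^n$, and $f$ is finite.
2. A measurable subgradient satisfies $E_\eta\|\nabla f(x;\eta)\|_\infty^2\le M^2$ for all $x$.

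Then $f$ is $M$-Lipschitz in the $l_1$ norm. An unmarked norm is Euclidean for vectors and Frobenius for matrices, and $\|v\|_A^2=v^TAv$.

Fix $x^0\in S$ and a matrix $A\succeq0$. Take the prox-function

$$\psi(x)=\sum_i\phi(x_i)+\tfrac12\|x-x^0\|_A^2,\qquad \phi(s)=-\int_0^s\ln\Big(1+\frac1{n\tau}\Big)d\tau,$$

and let $V$ be its Bregman divergence. The idea of changing the entropy to avoid a factor $\ln n$ comes from multi-armed bandits [10].

Start at $x^1=\arg\min_S\psi$. At step $t$ a random vector $g^t=A^{1/2}p^t+q^t$ is supplied, with both parts known. Put $w_i^t=1+nx_i^t$, and obtain $\bar q_i^t$ by clipping $q_i^t$ at $\pm1/(4hw_i^t)$. Set

$$x^{t+1}=\arg\min_{x\in S}\{h\langle\bar g^t,x\rangle+V(x,x^t)\},\qquad \bar g^t=A^{1/2}p^t+\bar q^t.\tag{3}$$

All iterates have positive coordinates.

**Theorem 1.** *Suppose that, conditionally on the past, $E\|p^t\|^2\le\sigma^2$ and $E[w_i^t(q_i^t)^2]\le\sigma^2$ for all $i$. Let $h=2/(3\sigma\sqrt N)$. Then for every $u\in S$ with $\|u-x^0\|_A\le1$,*

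$$\frac1N\sum_{t=1}^NE\langle g^t,x^t-u\rangle\le\frac{6\sigma}{\sqrt N}.$$

**Proof.** On $S$ we have $-2\ln2\le\sum_i\phi(x_i)\le0$. Hence $V(u,x^1)\le\psi(u)-\psi(x^1)\le2$.

The conjugate of $\phi$ is $\phi^*(\theta)=-n^{-1}\ln(1-e^\theta)$. For $s>0$, $w=1+ns$ and $|b|\le1/(4w)$, this gives

$$\sup_{y\ge0}\{b(s-y)-V_\phi(y,s)\}=bs-\frac1n\ln\big(1-ns(e^{-b}-1)\big)\le2swb^2.$$

We used $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$, together with $e^{-b}-1+b\le b^2$ and $(e^{-b}-1)^2\le2b^2$. The three-point inequality for (3) now yields

$$h\langle\bar g^t,x^t-u\rangle\le V(u,x^t)-V(u,x^{t+1})+\frac{h^2}2\|p^t\|^2+2h^2\sum_ix_i^tw_i^t(q_i^t)^2.$$

Clipping a number $q$ at $\pm\tau$ changes it by at most $q^2/(4\tau)$. Therefore $E|\langle g^t-\bar g^t,x^t-u\rangle|\le2h\sigma^2$. Summation bounds the required average by $2/(hN)+4.5h\sigma^2=6\sigma/\sqrt N$. □

## 3. A gradient-free method with an inexact oracle and a given smoothing matrix

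**Assumption 1.** *A call specifies two points $x,x'$ in the neighbourhood $Q=\{x:\|x\|_1\le2\}$ of the simplex. The oracle returns $f(x;\eta)+\zeta$ and $f(x';\eta)+\zeta'$, where $|\zeta|,|\zeta'|\le\delta$. The triple $(\eta,\zeta,\zeta')$ is independent of the past and of the method's randomization.*

As in [1], the errors may depend on $\eta$ and need not have zero mean. We define $N(\varepsilon,\delta)$ as the least number of calls with which some method finds $\hat x\in S$ satisfying $P\{f(\hat x)-f_*\le\varepsilon\}\ge2/3$ for every admissible problem and oracle. Remark 1 treats expected error.

We analyse our methods as if all queries were answered. If a query leaves $Q$, the actual method stops, and we count this as a failure.

Put $f^\Sigma(x)=Ef(x+z)$ with $z\sim\mathcal N(0,\Sigma)$. By Jensen's inequality, $f\le f^\Sigma\le f^{\Sigma'}$ whenever $\Sigma\preceq\Sigma'$.

**Lemma 1.** *Let $0\prec\Sigma\preceq D$ with $D$ diagonal, and let $z,z'\sim\mathcal N(0,\Sigma)$ be independent. Let $Y$ be the difference of the answers at $x+z$ and $x+z'$. Then $E[Y\Sigma^{-1}z]=\nabla f^\Sigma(x)$. If $z$ and a scalar $Z$ are linear functions of one standard Gaussian vector $\xi$, drawn independently of $z'$, then*

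$$E[Y^2Z^2]\le16(M^2\operatorname{tr}D+\delta^2)\,EZ^2.$$

**Proof.** The first claim follows from independence and Gaussian integration by parts.

Put $F=f(x+z;\eta)-f(x+z';\eta)$. For any vector $g$ we have $g^T\Sigma g\le\|g\|_\infty^2\operatorname{tr}D$, so $E\|\nabla_\xi F\|^2\le M^2\operatorname{tr}D$. The Gaussian Poincaré inequality, applied for fixed $\eta$, gives $EF^2\le2M^2\operatorname{tr}D$.

After rotation and scaling we may take $Z=\xi_1$. Integration by parts gives

$$E[F^2\xi_1^2]=EF^2+2E[F\xi_1\partial_1F]\le EF^2+\tfrac12E[F^2\xi_1^2]+2E(\partial_1F)^2.$$

The resulting inequality holds for bounded smooth $F$ and extends to our $F$ by approximation. Thus $E[F^2\xi_1^2]\le8M^2\operatorname{tr}D$. Finally, $Y^2\le2F^2+8\delta^2$. □

Choose $R\ge\sqrt{6n}$. At step $t$ of (3) set

$$D_t=\frac{\operatorname{diag}(w^t)}{nR^2},\qquad\Sigma_t=(R^2A+D_t^{-1})^{-1},\qquad z=\Sigma_t\big(RA^{1/2}\xi+D_t^{-1/2}\omega\big),$$

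where $\xi,\omega\sim\mathcal N(0,I)$ are independent. Then $z\sim\mathcal N(0,\Sigma_t)$, $\Sigma_t\preceq D_t$ and $\operatorname{tr}D_t=2/R^2$. Obtain $Y$ at $x^t$ as in Lemma 1, and supply

$$p^t=RY\xi,\qquad q^t=YD_t^{-1/2}\omega.$$

Use $\sigma^2=32n(M^2+R^2\delta^2)$ in the step size, and return $\bar x=N^{-1}\sum_tx^t$.

**Theorem 2.** *For every $u\in S$ with $\|u-x^0\|_A\le1$,*

$$Ef(\bar x)\le b(u)+34\sqrt{\frac{n(M^2+R^2\delta^2)}N}.$$

*One may take $b(u)=f(u)+M\sqrt{2n}/R$. If $A\succ0$, one may also take $b(u)=f^{(R^2A)^{-1}}(u)$. The probability that some query leaves $Q$ is at most $2Ne^{-R^2/16}$.*

**Proof.** We have $g^t=Y\Sigma_t^{-1}z$, and Lemma 1 verifies the hypotheses of Theorem 1. By convexity,

$$\langle\nabla f^{\Sigma_t}(x^t),x^t-u\rangle\ge f(x^t)-f^{\Sigma_t}(u).$$

Both choices of $b(u)$ dominate $f^{\Sigma_t}(u)$, because $E\|z\|_1\le\sqrt{2n}/R$ and $\Sigma_t\preceq(R^2A)^{-1}$.

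For the last claim, $\|z\|_1\le\sqrt{\operatorname{tr}D_t}\,\|z\|_{\Sigma_t^{-1}}$ and $P\{\chi_n^2>R^2/2\}\le2^{n/2}e^{-R^2/8}\le e^{-R^2/16}$. □

Take $A=0$, $R=C_1\sqrt nM/\varepsilon$ and $N=\lceil R^2(1+R^2\delta^2/M^2)\rceil\le3R^4$. The expected error is at most $36\varepsilon/C_1$. For a large constant $C_1$, Markov's inequality proves (1) with the first term of the minimum.

## 4. A modification that learns the smoothing matrix

With $A=0$ the parameter $R$ must grow like $1/\varepsilon$, and this amplifies the noise. We now find $x^0$ and $A$ for which $R$ can be of order $n$, up to logarithms.

Fix a number of calls $T$ and put

$$L=\lceil\ln(100nT)\rceil,\qquad\lambda=\frac1{600nL^2},\qquad r^2=\frac{300nL}\lambda.$$

Then $L\ge6$, $\lambda^2r^2=1/(2L)$ and $r^2=O(n^2L^3)$. For $x\in S$ and $\Sigma\succ0$ consider a quadratic model of the type used in [6, 7]:

$$\ell(u)=\langle\nabla f^\Sigma(x),u-x\rangle+\lambda\|u-x\|_H^2,\qquad H=\nabla^2f^\Sigma(x).$$

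**Lemma 2.** *We have $f^\Sigma(x)\le f(x)+\operatorname{tr}\Sigma H$. If $u\in S$ and $\|u-x\|_{\Sigma^{-1}}\le r$, then*

$$\ell(u)\le f(u)-f(x)+2\operatorname{tr}\Sigma H+M/T.$$

**Proof.** Let $z\sim\mathcal N(0,\Sigma)$, $g=\nabla f(x+z)$ and $v=u-x$. Integration by parts gives $H=E[\Sigma^{-1}zg^T]$. By convexity,

$$b:=f(x)-f(x+z)+\langle g,z\rangle\ge0,\qquad f(u)-f(x)\ge\langle g,v\rangle-b.\tag{4}$$

Since $Eb=f(x)-f^\Sigma(x)+\operatorname{tr}\Sigma H$, we obtain the first claim and also $Eb\le\operatorname{tr}\Sigma H$.

The Gaussian variable $\omega=\lambda\langle v,\Sigma^{-1}z\rangle$ has variance at most $1/(2L)$. Let $\bar\omega$ be its clipping at $\pm1$. Then $E|\omega-\bar\omega|\le\int_1^\infty e^{-Ls^2}ds\le e^{-L}$.

Multiply the second inequality in (4) by the weight $1+\bar\omega\in[0,2]$, which has mean one, and take expectations. It remains to use $E[\omega\langle g,v\rangle]=\lambda\|v\|_H^2$ and $|\langle g,v\rangle|\le2M$. □

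To estimate $\ell$, we give the two points a common wide displacement and separate narrow ones. Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_1\ge\dots\ge s_n$. Put

$$\Sigma'=\operatorname{diag}\big(\min\{s_i/2,\ 1/(nr^2)\}\big),\qquad\Sigma''=\Sigma-\Sigma'.$$

Draw independent $z,z'\sim\mathcal N(0,\Sigma')$ and $y\sim\mathcal N(0,\Sigma'')$. Let $Y$ be the difference of the answers at $x+y+z$ and $x+y+z'$. With $\alpha=(\Sigma')^{-1}z$ and $\beta=(\Sigma'')^{-1}y$, define

$$\Gamma_{ij}=\Gamma_{ji}=\alpha_i\beta_j\quad(i\ge j),\qquad\hat\ell(u)=Y\big(\langle\alpha,u-x\rangle+\lambda(u-x)^T\Gamma(u-x)\big).$$

Both $Y\alpha_i\beta_j$ and $Y\alpha_j\beta_i$ estimate $H_{ij}$. We keep the one with the smaller variance bound, and the next lemma depends on this choice.

**Lemma 3.** *We have $E\hat\ell=\ell$. If $\|u-x\|_{\Sigma^{-1}}\le r$ and $\|u'-x\|_{\Sigma^{-1}}\le r$, then*

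$$E\big(\hat\ell(u)-\hat\ell(u')\big)^2\le48(M^2+r^2\delta^2)\big(8+n\|u-u'\|^2\big).$$

**Proof.** By Lemma 1, $E[Y\alpha\mid y]=\nabla f^{\Sigma'}(x+y)$. Averaging over $y$ gives $E[Y\alpha]=\nabla f^\Sigma(x)$, and integration by parts in $y$ gives $E[Y\alpha\beta^T]=H$. Since $H$ is symmetric, $E[Y\Gamma]=H$.

The entries $\Gamma_{ij}$ with $i\ge j$ are uncorrelated with one another and with $\alpha$. For **all** $i,j$,

$$E\Gamma_{ij}^2\le\Big(\frac2{s_i}+nr^2\Big)\frac2{s_j}.$$

For $i\ge j$ this follows from the definition. For $i<j$ the definition gives the bound with $i$ and $j$ exchanged, which is smaller because $s_i\ge s_j$.

Put $a=u-u'$, $b=u+u'-2x$ and

$$\bar a=2\|a\|_{\Sigma^{-1}}^2+nr^2\|a\|^2\le r^2(8+n\|a\|^2).$$

Then $\hat\ell(u)-\hat\ell(u')=YZ$ with $Z=\langle\alpha,a\rangle+\lambda a^T\Gamma b$, and

$$EZ^2\le\bar a+2\lambda^2\sum_{i,j}a_i^2b_j^2E\Gamma_{ij}^2\le\bar a+4\lambda^2\bar a\|b\|_{\Sigma^{-1}}^2\le3\bar a.$$

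For fixed $y$, the variable $Z$ is linear in $z$. Apply Lemma 1 conditionally on $y$, with $D=I/(nr^2)$. □

We pass these estimates to mirror descent over probability distributions on a grid. The construction combines chaining as in [11], a log-determinant regularizer as in [12], and a shrinking region of candidates as in [13].

Let $U=\{u\in S:nTu\in\mathbb Z^n\}$. Then $\ln|U|\le nL$, and some $u^*\in U$ satisfies $f(u^*)\le f_*+M/T$.

Every $u\in S$ lies within Euclidean distance $2^{-k/2}$ of an average of $2^k$ vertices. This is Maurey's argument: sample the vertices independently according to $u$. Put $J=\lceil\log_2n\rceil+1\le2L$ and $\mathcal P_0=\{U\}$. For $1\le k<J$, obtain the partition $\mathcal P_k$ by splitting the cells of $\mathcal P_{k-1}$ according to the nearest such average. Let $\mathcal P_J$ consist of single points. For $1\le k\le J$,

$$\ln|\mathcal P_k|\le2^{k+1}L,\qquad8+n(\operatorname{diam}c)^2\le40n2^{-k}\quad(c\in\mathcal P_{k-1}).\tag{5}$$

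In this section put

$$\sigma^2=2000n(M^2+r^2\delta^2),\qquad h=\frac1\sigma\sqrt{\frac LT},\qquad h_k=2^kh,\qquad\mathcal R=L^{3/2}\sigma\sqrt T,\qquad\tau=(nT)^{-2}.$$

For a distribution $\pi$ on $U$, let $x_\pi$ be its mean and let $C_\pi=\operatorname{Cov}\pi+\tau I$. Define

$$\Psi(\pi)=\sum_{k=1}^J\frac1{h_k}\sum_{c\in\mathcal P_k}\pi(c)\ln\pi(c)-\frac{\mathcal R}{nL}\ln\det C_\pi.$$

This function is convex, since $C_\pi$ is concave in $\pi$ in the matrix order. Let $V_\Psi(\pi',\pi)$ be its Bregman divergence on the distributions supported in $\operatorname{supp}\pi$. Because of the term $k=J$, each minimizer below gives positive mass to every point allowed to it.

Start with $\pi=\arg\min\Psi$. For $t=1,\dots,T$ perform the following steps.

1. While some $u\in\operatorname{supp}\pi$ has $\|u-x_\pi\|^2_{C_\pi^{-1}}>100nL$, delete it and replace $\pi$ by its Bregman projection onto the distributions on the remaining points.
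2. Put $x_t=x_\pi$ and $\Sigma_t=\lambda C_\pi/3$. Use one call to construct $\hat\ell$ for the pair $(x_t,\Sigma_t)$.
3. In each cell $c$ that meets $\operatorname{supp}\pi$, let $u_c$ be the first point of the support in a fixed ordering of $U$. For such a cell $c\in\mathcal P_k$ with parent $c'\in\mathcal P_{k-1}$, let $b_c$ be $\hat\ell(u_c)-\hat\ell(u_{c'})$ clipped at $\pm1/h_k$.
4. Replace $\pi$ by the minimizer over $\pi'$ of $\sum_{k=1}^J\sum_{c\in\mathcal P_k}b_c\pi'(c)+V_\Psi(\pi',\pi)$.

Return $(x^0,\Sigma^0)=(x_t,\Sigma_t)$ for a uniformly random $t\in\{1,\dots,T\}$.

**Lemma 4.** *With probability at least $0.8$,*

$$\|u^*-x^0\|_{(\Sigma^0)^{-1}}\le r,\qquad f^{\Sigma^0}(x^0)-f_*\le100L^{3/2}\sigma/\sqrt T.$$

**Proof.** Let $\pi^*$ be the point mass at $u^*$, and put $\Phi=V_\Psi(\pi^*,\pi)$. Initially $\Phi$ is at most the range of $\Psi$. By (5) the entropies contribute at most $2LJ/h\le4\mathcal R$ to this range. Since $\tau I\preceq C_\pi\preceq(1+\tau)I$, the determinant contributes at most $2\mathcal R$.

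Put $v=u^*-x_\pi$. The derivative of $C_\pi$ in the direction $\pi^*-\pi$ is $vv^T-C_\pi+\tau I$. If $c_i$ are the eigenvalues of $C_\pi$, the determinant term alone gives

$$\Phi\ge\frac{\mathcal R}{nL}\Big(\|v\|^2_{C_\pi^{-1}}+\sum_i\Big(\ln\frac{c_i}\tau-1+\frac\tau{c_i}\Big)\Big)\ge\frac{\mathcal R}{nL}\|v\|^2_{C_\pi^{-1}}.\tag{6}$$

Let $\Phi_t$ be the value of $\Phi$ at the start of iteration $t$. Let $\nu$ be the first $t\le T$ with $\Phi_t>100\mathcal R$, or $T+1$ if there is none.

Consider an iteration $t<\nu$. A Bregman projection onto a convex set containing $\pi^*$ does not increase $\Phi$. By (6), step 1 therefore never deletes $u^*$. After step 1, every point of the support satisfies $\|u-x_t\|_{\Sigma_t^{-1}}\le r$. By Lemma 3 and (5), each unclipped increment of level $k$ has conditional second moment at most $2^{-k}\sigma^2$.

The usual estimate for an entropy step states that, when $|h_kb_c|\le1$,

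$$\sum_cb_c(\pi(c)-\pi'(c))-\frac1{h_k}\sum_c\pi'(c)\ln\frac{\pi'(c)}{\pi(c)}\le h_k\sum_c\pi(c)b_c^2.$$

The right side has expectation at most $h\sigma^2$. Clipping changes the mean of each increment by at most $h\sigma^2/4$. Along the cells containing a point $u$, the unclipped increments sum to $\hat\ell(u)$ minus a quantity independent of $u$.

Apply the three-point inequality to step 4, and discard the nonnegative determinant part of $V_\Psi(\pi',\pi)$. With $E_t$ denoting expectation given the past, we get

$$E_t\Phi_{t+1}\le\Phi_t+\ell(u^*)-E_{u\sim\pi}\ell(u)+3Lh\sigma^2.\tag{7}$$

Our choice of $x_t$ and $\Sigma_t$ gives

$$E_{u\sim\pi}\ell(u)=3\operatorname{tr}\Sigma_tH-\lambda\tau\operatorname{tr}H.$$

The formula for $H$ in the proof of Lemma 2 shows that $\operatorname{tr}H\le M\sqrt{n\operatorname{tr}\Sigma_t^{-1}}\le nM\sqrt{3/(\lambda\tau)}$. Hence $\lambda\tau\operatorname{tr}H\le M/T$. By Lemma 2,

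$$E_{u\sim\pi}\ell(u)-\ell(u^*)\ge\Delta_t-3M/T,\qquad\Delta_t:=f^{\Sigma_t}(x_t)-f_*\ge0.$$

Sum (7) over $t<\nu$. Since $3Lh\sigma^2T=3\mathcal R$ and $3M\le\mathcal R$,

$$E\Phi_\nu+E\sum_{t<\nu}\Delta_t\le10\mathcal R.$$

Thus $P\{\nu\le T\}\le0.1$. For the random output index, $P\{t<\nu,\ \Delta_t>100\mathcal R/T\}\le0.1$. Outside these two events both claims hold. □

**Theorem 3.** *Under conditions 1, 2 and Assumption 1, there is a method that makes $2T$ calls and, with probability at least $2/3$, returns $\hat x\in S$ with*

$$f(\hat x)-f_*\le C\sqrt{\frac{nM^2+n^3L^6\delta^2}T}.$$

**Proof.** Find $(x^0,\Sigma^0)$ as above. Then run the method of Section 3 for $T$ steps with

$$A=(\Sigma^0)^{-1}/r^2,\qquad R=r/\theta,\qquad\theta=L^{-3/2}.$$

On the event of Lemma 4, the point $u=(1-\theta)u^*+\theta x^0$ satisfies $\|u-x^0\|_A\le1$. Also $(R^2A)^{-1}=\theta^2\Sigma^0$, and convexity gives

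$$f^{\theta^2\Sigma^0}(u)\le(1-\theta)f(u^*)+\theta f^{\Sigma^0}(x^0)\le f_*+M/T+100\sigma/\sqrt T.$$

Since $R^2=O(n^2L^6)$, Theorem 2 gives a conditional expected error of the required order. The error exceeds ten times that bound with probability at most $0.1$.

It remains to check that the queries stay in $Q$. In the first stage each displacement $z$ is Gaussian with $\operatorname{tr}\Sigma_t\le\lambda$. Jensen's inequality gives $Ee^{\|z\|^2/(4\lambda)}\le\sqrt2$, so

$$P\{\|z\|_1>1\}\le P\{\|z\|^2>1/n\}\le\sqrt2e^{-150L^2}.$$

Together with Theorem 2, this bounds the probability of leaving $Q$ by $0.02$. The total failure probability is at most $0.32$. □

Take $T=\lceil C_1(nM^2+n^3\Lambda^6\delta^2)/\varepsilon^2\rceil$. For $\delta,\varepsilon\le M$ we have $L=O(\Lambda+\ln C_1)$. A large constant $C_1$ therefore completes the proof of (1).

**Remark 1.** Bound (1) also holds for expected error. Run the method once at each accuracy $\varepsilon_j=2^j\varepsilon$, $j\ge0$, ending with an arbitrary point at the first $\varepsilon_j>M$. Estimate the value of output $j$ relative to a fixed point, submitting the two points in random order to centre the noise. With $O(3^jM^2/\varepsilon_j^2)$ calls, the estimation error $e_j$ satisfies $Ee_j^2\le3^{-j}\varepsilon_j^2$. Return the output that minimizes its estimate plus $\varepsilon_j$.

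Let $j_*$ be the first successful run, counting the last as successful. The final error is at most $4\varepsilon_{j_*}+2\sum_j(|e_j|-\varepsilon_j)_+$. Its mean is $O(\varepsilon)$, since $P\{j_*\ge j\}\le3^{-j}$ and $(|e_j|-\varepsilon_j)_+\le e_j^2/(4\varepsilon_j)$. The costs form convergent geometric series.

## 5. A lower bound for gradient-free methods with an inexact oracle

**Theorem 4.** *Let $n\ge n_0$, $\varepsilon\le cM$ and $0\le\delta\le M$. Put $\kappa=\min\{n\delta^2/\varepsilon^2,\ n\delta/M\}$. Then*

$$N(\varepsilon,\delta)\ge c\max\{1,\kappa\}\,nM^2/\varepsilon^2.$$

*This holds even for problems with $\|\nabla f(x;\eta)\|_\infty\le M$ for all $x,\eta$.*

**Proof.** All noise is built from independent variables $\xi_i$ with density $\cos^2(\pi s/2)$ on $[-1,1]$. A shift of the vector $\xi$ in a direction $v$ has Fisher information $\pi^2\|v\|^2$. Consequently the Hellinger affinity between $\xi$ and $\xi+v$ is at least $1-\pi^2\|v\|^2/8$. Both bounds remain valid after applying a fixed map to the data.

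*Step 1. The case $\delta=0$.* Let $f_0(x;\xi)=\frac M2\langle\xi,x\rangle$ and $f_j=f_0-3\varepsilon x_j$. An $\varepsilon$-solution of problem $j$ has $\hat x_j\ge2/3$.

Let $P_t$ project onto the span of the two points of call $t$, and let $e_j$ be the coordinate vectors. Then $\sum_j\|P_te_j\|^2\le2$. For a given $j$, halt the method just before $\sum_t\|P_te_j\|^2$ would exceed $b=20N/n$. By averaging, for some $j$ the event "halted or $\hat x_j\ge2/3$" has probability at most $1/10+1/n\le1/3$ under $f_0$. For a successful method it has probability at least $2/3$ under $f_j$.

The answers under $f_j$ are obtained from those under $f_0$ by shifting $\xi$ by $-6\varepsilon P_te_j/M$. Their conditional affinity is at least $1-45\varepsilon^2\|P_te_j\|^2/M^2$. By backward induction, the halted transcripts have affinity at least $1-45\varepsilon^2b/M^2$. Their squared total variation distance is thus at most $90\varepsilon^2b/M^2$. It is also at least $1/9$, so $N\ge cnM^2/\varepsilon^2$.

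*Step 2. The hard family.* Decreasing $\delta$ by a constant factor, we may assume $\delta\le M/160^2$. By Step 1 we may also assume $\kappa\ge C_0$ for a large constant $C_0$. Suppose that $N\le c_0\kappa nM^2/\varepsilon^2$. The constants $C$ below do not depend on $C_0$ or $c_0$. Put

$$m=4\lfloor n/8\rfloor,\qquad l=m/4,\qquad a^2=\max\{\delta/M,\ C_0\varepsilon^2/M^2\}.$$

For a sufficiently small $c$ in the statement, $n^{-1/2}\le a\le1/160$.

Map $x$ to $X=\sqrt m\,(x_i-x_{m+i})_{i\le m}$. The image of $S$ contains the Euclidean unit ball. Points of $Q$ satisfy $\|X\|_1\le2\sqrt m$, and $\|X-X'\|\le\sqrt{2m}\,\|x-x'\|$.

We use the restricted isometry property of Gaussian matrices [14, 15]. For an absolute $\alpha\in(0,1)$ and all large $m$, there is a matrix $B\in\mathbb R^{l\times m}$ with

$$\|B\|_{\rm op}\le4,\qquad\|Bz\|\ge\|z\|/2\quad\text{whenever }|\operatorname{supp}z|\le\alpha m.\tag{8}$$

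Fix $B$ and put $K^2=98/\alpha$. The unknown parameters are independent standard Gaussians $G\in\mathbb R^{l\times m}$ and $\gamma\in\mathbb R^m$. Write $W=G/\sqrt l$ and $u=\gamma/\sqrt m$. The event $\Omega=\{\|W\|_{\rm op}\le4,\ \|u\|\le2\}$ has probability at least $1-C/m$. Define

$$\rho(y)=\big(By,\ Wy,\ ay,\ a(\langle u,y\rangle-1),\ s(y)\big),\qquad s(y)=\frac K{\sqrt m}\|X-y\|_1,$$

$$\varphi(X)=\min_y\{\|\rho(y)\|+s(y)\},\qquad f(x)=\frac{16\varepsilon}a\varphi(X).\tag{9}$$

The function $f$ is convex, as a partial minimum of a jointly convex function. It is $M/2$-Lipschitz in the $l_1$ norm if $C_0\ge(64K)^2$. Take

$$f(x;\eta)=f(x)+M\xi_0+\frac M2\sum_{i=1}^n\xi_ix_i,\qquad\zeta=\delta\xi_{n+1},\qquad\zeta'=\delta\xi_{n+2}.$$

These problems are admissible for all $G,\gamma$. It suffices to bound the average success probability of a deterministic method.

From now on $y$ is the minimizer in (9), $\rho=\rho(y)\ne0$ and $e=\rho/\|\rho\|$. Primes refer to a second point $X'$. Appendix 1 proves that $y$ is unique and $\|y\|\le C$. It also constructs a map $d(X)$, independent of $G$ and $\gamma$, such that on $\Omega$

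$$\|y-d(X)\|\le4\|\rho\|,\qquad\|y-y'\|+\|\rho\|\,\|e-e'\|\le C\|X-X'\|.\tag{10}$$

Let $e_W=Wy/\|\rho\|$ be the second block of $e$. Danskin's theorem gives

$$\nabla_G\varphi=\frac{e_Wy^T}{\sqrt l},\qquad\nabla_\gamma\varphi=\frac{a^2(\langle u,y\rangle-1)}{\sqrt m\,\|\rho\|}\,y.\tag{11}$$

Their norms are always at most $C/\sqrt m$ and $Ca/\sqrt m$, respectively.

*Step 3. Recording the discovered directions.* For the analysis, maintain a subspace $\mathcal V\subset\mathbb R^m$, initially zero. Let $P$ project onto its orthogonal complement. Put $p=\min\{1/2,m^2/N\}$.

Before each answer, process the two query points in turn. For $d=d(X)$ set

$$\chi=\min\big\{1,\ (2-4\|Wd\|/\|Pd\|)_+\big\},$$

with $\chi=0$ if $Pd=0$. Record a random bit that equals one with probability $p\chi^2$. If it equals one, add $d$ to $\mathcal V$. The method does not see these bits.

Call a query pair *ordinary* if $\Omega$ holds and $\chi<1$ at both points. By (10), $\|Wd\|\le17\|\rho\|$ on $\Omega$. Both points of an ordinary pair therefore satisfy

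$$\|Py\|\le4\|Wd\|+4\|\rho\|\le72\|\rho\|.\tag{12}$$

At most $m$ bits equal one. Hence the expected number of other pairs is at most $m/p+CN/m\le C(m+N/m)$.

*Step 4. Information in the remaining directions.* The extended transcript has $3N$ records: two bits and one pair of answers for each call. Let $s_j$ be the gradient in $G$ of the conditional log-likelihood of record $j$, and let $P_j$ be the value of $P$ just before that record. Put $\mathcal S_G=\sum_js_jP_j$, and define $\mathcal S_\gamma$ in the same way from the gradients in $\gamma$. These are sums of martingale differences, so the second moments of their terms add.

A bit does not depend on $\gamma$. It contributes at most $8p\|(\nabla_G\chi)P\|^2\le128p/l$ to $E\|\mathcal S_G\|^2$. All bits together contribute at most $Cm$.

For a pair of answers at $x,x'$, the Fisher information of a shift in the direction $(b,b')$ is at most

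$$C\min\Big\{\frac{b^2+b'^2}{\delta^2},\ \frac1{M^2}\Big(b^2+\frac{(b-b')^2}{\|x-x'\|^2}\Big)\Big\}.\tag{13}$$

For the first bound, shift $\xi_{n+1}$ and $\xi_{n+2}$. For the second, shift $(\xi_1,\dots,\xi_n)$ by $v=2(b-b')(x-x')/(M\|x-x'\|^2)$, and shift $\xi_0$ by $b/M-\langle v,x\rangle/2$. If $x=x'$, only shifts with $b=b'$ occur, and we take $v=0$.

For an ordinary pair, (10)–(12) give

$$\|(\nabla_G\varphi(X)-\nabla_G\varphi(X'))P\|\le\frac{\|y-y'\|+\|e-e'\|\,\|Py\|}{\sqrt l}\le C\|x-x'\|,$$

and $\|P\nabla_\gamma\varphi\|\le Ca^2/\sqrt m$ at both points.

Sum (13) over an orthonormal basis of the projected parameter directions. Use its second bound for $G$ on ordinary pairs, and its first bound in every other case. Since $\delta\ge M/n$, the contributions of one pair are bounded as in Table 1.

**Table 1**

| | Ordinary pair | Any pair |
|---|---|---|
| Information on $G$ | $C\varepsilon^2/(a^2M^2)$ | $Cm\varepsilon^2/(a^2M^2)$ |
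| Information on $\gamma$ | $C\varepsilon^2a^2/(m\delta^2)$ | $C\varepsilon^2/(m\delta^2)$ |

The parameters satisfy $\kappa\le na^2$, $\kappa M^2a^2/\delta^2\le C_0n$ and $\varepsilon^2/\delta^2\le n/C_0$. It follows that

$$\begin{aligned}E\|\mathcal S_G\|^2&\le\frac{C\varepsilon^2}{a^2M^2}(N+m^2)+Cm\le Cm^2\Big(c_0+\frac1{C_0}+\frac1m\Big),\\E\|\mathcal S_\gamma\|^2&\le\frac{C\varepsilon^2}{m\delta^2}(Na^2+m)\le Cm\Big(c_0C_0+\frac1{C_0}\Big).\end{aligned}\tag{14}$$

*Step 5. Few directions are discovered.* If record $j$ adds $d$ to $\mathcal V$, put $q_j=P_jd/\|P_jd\|$ and $v_j=d/\|P_jd\|$. Otherwise put $q_j=v_j=0$. We have $P_iq_j=q_j$ for $i\le j$ and $P_iq_j=0$ for $i>j$. Thus $\sum_{i\le j}s_iq_j=\mathcal S_Gq_j$.

Fix the first $j$ records. Then $q_j$ and $v_j$ are fixed, and the likelihood is a bounded Lipschitz function of the parameters. Gaussian integration by parts in $G$, followed by integration over the records, gives

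$$E\langle Gv,(G-\mathcal S_G)q_j\rangle=l\,E\langle v,q_j\rangle=l\,P\{q_j\ne0\}\qquad\text{for }v=q_j\text{ and for }v=v_j.\tag{15}$$

All terms are integrable, because a bit can equal one only if $\|Gv_j\|\le\sqrt l/2$.

Let $\Pi$ project onto the final $\mathcal V$, and let $k=\dim\mathcal V$. Summing (15) with $v=q_j$ and using polarization, we obtain

$$E\|G\Pi\|^2+E\|(G-\mathcal S_G)\Pi\|^2\le2lEk+E\|\mathcal S_G\|^2.\tag{16}$$

Summing (15) with $v=v_j$ and using the Cauchy–Schwarz inequality gives $lEk\le\frac14E\|(G-\mathcal S_G)\Pi\|^2$. Together with (16), this yields $lEk\le\frac12E\|\mathcal S_G\|^2$.

Finally add $d(\hat X)$ to $\mathcal V$, where $\hat X$ is the image of the output. This is one more record, with zero score. Let $\hat\Pi$ project onto the enlarged subspace. The derivation of (16), applied to the single row $\gamma^T$, gives

$$E\|\hat\Pi u\|^2\le\frac{2(Ek+1)+E\|\mathcal S_\gamma\|^2}m\le C\Big(c_0C_0+\frac1{C_0}+\frac1m\Big),\tag{17}$$

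where the last inequality uses (14).

*Step 6. The output is inaccurate.* Let $u_0$ be the projection of $u$ onto $\ker B\cap\ker W$. This subspace has dimension at least $m/2$ and is independent of $u$. Hence $\|u_0\|^2\ge0.44$ with probability at least $1-C/m$. On that event, the choice $X=y=u_0/(1+\|u_0\|^2)$ shows that the minimum of $\varphi$ over the image of $S$ is at most $a/1.2$.

An $\varepsilon$-solution then satisfies $\varphi(\hat X)\le a/1.2+a/16<0.9a$. Its minimizer $\hat y$ has $\|\hat y\|\le1$ and $\langle u,\hat y\rangle\ge0.1$. On $\Omega$, (10) places $\hat y$ within $4a$ of the enlarged subspace. Thus $0.1\le\|\hat\Pi u\|+8a$, and so $\|\hat\Pi u\|\ge0.05$.

By (17), the success probability is at most $C(c_0C_0+1/C_0+1/m)$. Choose $C_0$ large, then $c_0$ small and $n_0$ large. This probability is then below $2/3$. □

Table 2 collects the consequences for $n\ge n_0$, $\varepsilon\le cM$ and $\delta\le M$.

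**Table 2**

| Noise level | $N(\varepsilon,\delta)$ |
|---|---|
| $\delta\le\max\{\varepsilon/\sqrt n,\ M/(n\Lambda^3)\}$ | $\Theta(nM^2/\varepsilon^2)$ |
| $\delta=k\max\{\varepsilon/\sqrt n,\ M/n\}$, $k\ge1$ | $\Omega(k\,nM^2/\varepsilon^2)$ |
| $\delta\le\varepsilon^2/M$ | $\Theta(nM^2/\varepsilon^2+n^2M^2\delta^2/\varepsilon^4)$ |

## 6. Conclusion

For nonsmooth stochastic problems on the simplex, the noiseless complexity persists up to the noise level $\max\{\varepsilon/\sqrt n,M/n\}$, apart from a factor $\Lambda^3$ in the second term. Above this level the complexity grows. Once $\varepsilon$ falls below $M/\sqrt n$, further accuracy requires at most a polylogarithmic improvement of the oracle.

The results count oracle calls, and they concern errors that do not depend on the query. The method of Section 4 stores a distribution on an exponentially large grid. We do not know whether a polynomial-time method tolerates the same noise. Bounds (1) and (2) also leave open the exact growth of the complexity when the noise is above the threshold and $\delta>\varepsilon^2/M$.

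## References

1. *Gasnikov A.V., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Gradient-free proximal methods with inexact oracle for convex stochastic nonsmooth optimization problems on the simplex // Automation and Remote Control. 2016. V. 77. No. 11. P. 2018–2034. arXiv:1412.3890
2. *Duchi J.C., Jordan M.I., Wainwright M.J., Wibisono A.* Optimal rates for zero-order convex optimization: the power of two function evaluations // IEEE Trans. Inform. Theory. 2015. V. 61. No. 5. P. 2788–2806.
3. *Shamir O.* An optimal algorithm for bandit and zero-order convex optimization with two-point feedback // JMLR. 2017. V. 18.
4. *Akhavan A., Chzhen E., Pontil M., Tsybakov A.B.* A gradient estimator via L1-randomization for online zero-order optimization with two point feedback // NeurIPS, 2022. arXiv:2205.13910
5. *Lobanov A.* Stochastic adversarial noise in the "black box" optimization problem // arXiv:2304.07861
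6. *Lattimore T., György A.* A second-order method for stochastic bandit convex optimisation // COLT, 2023. arXiv:2302.05371
7. *Fokkema H., van der Hoeven D., Lattimore T., Mayo J.J.* Online Newton method for bandit convex optimisation // COLT, 2024.
8. *Obozov M., Dvinskikh D., Gasnikov A.* Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body // arXiv:2612.49284
9. *Rajaraman N., Han Y.* The price of hidden curvature: improved lower bounds for bandit convex optimization // arXiv:2607.18652
10. *Audibert J.-Y., Bubeck S.* Minimax policies for adversarial and stochastic bandits // COLT, 2009.
11. *Gaillard P., Gerchinovitz S.* A chaining algorithm for online nonparametric regression // COLT, 2015.
12. *Zimmert J., Lattimore T.* Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits // COLT, 2022.
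13. *Bubeck S., Lee Y.T., Eldan R.* Kernel-based methods for bandit convex optimization // STOC, 2017.
14. *Candès E., Tao T.* Decoding by linear programming // IEEE Trans. Inform. Theory. 2005. V. 51. No. 12. P. 4203–4215.
15. *Baraniuk R., Davenport M., DeVore R., Wakin M.* A simple proof of the restricted isometry property for random matrices // Constructive Approximation. 2008. V. 28. P. 253–263.

## Appendix 1

**Lemma.** *For $\|X\|_1\le2\sqrt m$, the minimizer $y$ in (9) is unique and $\|y\|\le C$. There is a map $d(X)$, depending only on $B$, for which (10) holds on $\Omega$.*

**Proof.** *Boundedness.* A minimizer exists because $\rho$ contains the block $ay$. The choice $y=0$ gives $\varphi(X)\le5K$. Every minimizer therefore has $\|By\|\le C$ and $\|y\|_1\le C\sqrt m$.

Write $y=y_1+y_2$, where $y_1$ keeps the $\lfloor\alpha m\rfloor$ coordinates of largest modulus. Then $\|y_2\|\le\|y\|_1/\sqrt{\alpha m}\le C$. By (8), $\|y_1\|\le2\|By\|+8\|y_2\|\le C$.

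*Stability and uniqueness.* Write the first four blocks of $\rho(y)$ as $\mathcal Ay-b$. On $\Omega$ we have $\|\mathcal A\|_{\rm op}\le7$. With $z=X-y$, problem (9) minimizes

$$\|(\mathcal A(X-z)-b,\ s)\|+s$$

over the cone $s\ge K\|z\|_1/\sqrt m$, which does not depend on $X$. Adding the optimality inequalities for $X$ and $X'$ gives

$$\langle e-e',\rho-\rho'\rangle\le\langle e-e',(\mathcal A(X-X'),0)\rangle.$$

The left side equals $\frac12(\|\rho\|+\|\rho'\|)\|e-e'\|^2$. Therefore

$$(\|\rho\|+\|\rho'\|)\,\|e-e'\|\le2\|\mathcal A\|_{\rm op}\|X-X'\|.\tag{18}$$

Let $e_s\ge0$ be the last coordinate of $e$. Then $\rho=\varphi(X)\,e/(1+e_s)$ and $\varphi(X)\le2\|\rho\|$. The map $e\mapsto e/(1+e_s)$ is 2-Lipschitz on these unit vectors. Also $|\varphi(X)-\varphi(X')|\le\|\mathcal A\|_{\rm op}\|X-X'\|$. With (18), this gives

$$\|\rho-\rho'\|\le9\|\mathcal A\|_{\rm op}\|X-X'\|.\tag{19}$$

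For $X=X'$ we conclude that $\rho$, and hence $y$, is unique.

*Sparsity.* Assume $\Omega$. Let $\tilde e$ be $e$ without its last coordinate. If $z_i\ne0$, optimality gives $|(\mathcal A^T\tilde e)_i|=(1+e_s)K/\sqrt m$. Since $\|\mathcal A^T\tilde e\|\le7$, the vector $z$ has at most $49m/K^2=\alpha m/2$ nonzero coordinates. By (8) and (19),

$$\|z-z'\|\le2\|B(X-X')\|+2\|B(y-y')\|\le C\|X-X'\|.$$

Together with (18), this proves the second inequality in (10).

*Decoding.* As in error correction over the reals [14], let $\hat z$ minimize $\|B(X-\hat z)\|$ among vectors with at most $\alpha m/2$ nonzero coordinates. Break ties by a fixed ordering of the supports, and put $d(X)=X-\hat z$. On $\Omega$ we have $\|Bd(X)\|\le\|By\|\le\|\rho\|$. The vector $y-d(X)=\hat z-z$ has at most $\alpha m$ nonzero coordinates, so (8) gives $\|y-d(X)\|\le4\|\rho\|$. □
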